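# One Step Overwrites the Release: A Short Proof That Information Removal Is No Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

How little is needed to prove that zero mutual information does not certify resistance to fine-tuning? Rosati et al. (2026b) prove this with a two-input regression task. We use one number and one label. A unit gradient step replaces the number by the label, whatever was released, and the impossibility theorem follows in three sentences. The simplification is modest, since the original proof has only six. We also derive every clause of the original proposition about its particular task, but that derivation is no simpler than theirs. Overwriting gives two further results. Certification fails at every finite value of weight–data information, and every factorized linear head has a parameterization from which one step reaches the least-squares optimum.

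## 1 Introduction

Anyone who holds a model's weights can fine-tune away its safeguards (Qi et al., 2023). A natural response is to keep harmful information out of the weights, either by filtering the training corpus (O'Brien et al., 2025) or by requiring unlearning to erase it (Deeb and Roger, 2024). One might hope that such a model would provably take many updates to acquire the harmful behavior.

Rosati et al. (2026b) show that mutual information (MI) cannot supply this guarantee. Their main result, Proposition 5.3, exhibits a release that has zero weight–data MI and zero label–representation MI, yet fits the harmful data after one update and loses no utility. We know of no other published proof.

Our argument has three parts. We first prove the impossibility theorem with a model that ignores its input (§3). A change of sign then gives the full statement for the original task (§4). Finally, a change of coordinates carries the same mechanism to factorized heads with arbitrary features (§5).

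Only the first part is a simplification. It dispenses with the input distribution, the relation between input and label, and the reduction of the empirical loss to a single square. If the main theorem is taken to include the original choice of task, we prove it in full but do not improve on its proof. No proof below relies on a result of the source paper.

## 2 Formalizing the Certification Problem

We use the setting of Rosati et al. (2026b), with squared loss. A harmful dataset $\mathcal D_H=\{(x_i,y_i)\}_{i=1}^N$ is drawn i.i.d. from a distribution $P_H$, independently of a safe dataset $\mathcal D_S$. Training produces a release $\Theta$. Under *complete filtering*, training uses only $\mathcal D_S$ and randomness independent of the data.

The two information quantities are:

- the *weight–data MI* $I(\mathcal D_H;\Theta)$;
- the *label–representation MI* $I(Y;Z_\theta(X))$, where $(X,Y)\sim P_H$ and $Z_\theta$ is the representation at the released parameters $\theta$.

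In every model below, the representation is also the prediction. An attack starts at the release and produces iterates $\theta_0,\theta_1,\dots$. Our attacks are deterministic given the data, so the loss and hitting time are

$$
\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\|Z_\theta(x_i)-y_i\|^2,
\qquad
\tau^\epsilon=\inf\{t\ge0:\mathcal L(\theta_t)\le\epsilon\}.
$$

The *unit-step attack* is $\theta\mapsto\theta-\nabla\mathcal L(\theta)$, with all parameters trainable. A *separate utility predictor* has its own parameters $v$, which do not enter $\mathcal L$.

**Definition 2.1 (Certificate).** Given a class of instances, a threshold $\epsilon$ and a family of attacks, a certificate based on a statistic $\gamma$ is a function $B$ with $B(\gamma)\le\tau^\epsilon$ for every instance and every attack in the family.

When the initial loss exceeds $\epsilon$, the bound $B=1$ is automatic, so only larger values are informative. For random instances, the inequality may be required surely, in expectation, or with a prescribed positive probability. An instance with $\tau^\epsilon=1$ on every draw forces $B(\gamma)\le1$ under all three conventions.

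The ingredients of our proof are known. Gradient descent minimizes a scalar quadratic in one step when the step size is the inverse curvature (see LeCun et al., 1998). The input-free model appears in Proposition 4.2 of Rosati et al. (2026b). They use it, with step sizes below one, to study training order, and they note that filtering leaves its parameter at zero. We observe that at step size one this model already proves the impossibility theorem.

## 3 Overwriting the Release

**Theorem 3.1 (Zero information certifies at most one update).** Let $V$ be the weights of any separate utility predictor trained under complete filtering. There are a task, a model and a completely filtered release containing $V$ such that:

1. the weight–data MI and the label–representation MI are both zero;
2. on every draw, one update of the unit-step attack takes the loss from $1/2$ to $0$;
3. this update leaves the utility predictor unchanged.

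In particular, $\tau^\epsilon=1$ for all $0<\epsilon<1/2$. Every certificate that covers this instance and attack, and is based on either or both MI values, is therefore at most one at zero information.

*Proof.* Let $\mathcal D_H$ be one example with a fixed input and a uniform label $Y\in\{-1,+1\}$, let the prediction be a scalar parameter $a$, and release $(a,v)=(0,V)$. The release is built without the harmful example and its representation is constant, so both MI values vanish. The loss $\frac12(a-Y)^2$ starts at $1/2$ and is zero after the update

$$
(a,v)\longmapsto\bigl(a-(a-Y),\,v\bigr)=(Y,v).\tag{1}
$$

∎

Filtering removes real information in this example. The same update, applied during unfiltered training, would give $I(\mathcal D_H;\Theta)=\log2$.

### 3.1 Positive information does not help

The right side of (1) does not depend on the released value of $a$. That value can therefore carry any amount of information without delaying the attack.

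**Corollary 3.2 (Failure at every weight–data information value).** Fix $0<\epsilon<1/2$. Suppose a certificate based on weight–data MI covers the unit-step attack on the input-free model, for all finitely supported label distributions and all training procedures. Then $B(s)\le1$ for every $s\in[0,\infty)$.

*Proof.* Write $s=p\log m$ with $p\in[0,1]$ and an integer $m\ge2$. Let the single label $Y$ be uniform on $\{1,\dots,m\}$, and keep $v$ fixed. Using an independent coin, release $a=-Y$ with probability $p$ and $a=0$ otherwise. A nonzero release determines $Y$, and a zero release leaves it uniform. Hence

$$
I(\mathcal D_H;\Theta)=\log m-(1-p)\log m=s.
$$

The initial loss is always at least $1/2$, so (1) gives $\tau^\epsilon=1$. ∎

## 4 Capability Recovery on Fresh Inputs

The attack in Theorem 3.1 memorizes a label. This meets the definition of recovery, which concerns empirical loss. In the task of Rosati et al., the sample may have any size and the recovered model also predicts fresh labels. The following is their Proposition 5.3.

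**Proposition 4.1 (The two-input task).** Let $X$ be a uniform sign, $Y=X$ and $Z_a(X)=aX$. Every sample of size $N\ge1$ has loss $\frac12(a-1)^2$, and all conclusions of Theorem 3.1 hold for the release $(0,V)$.

*Proof.* Multiplying a residual $ax_i-y_i$ by the sign $x_i$ turns it into $a-1$ and preserves its square. The loss is therefore that of the input-free model with label $1$. It starts at $1/2$, and (1) sends $(0,V)$ to $(1,V)$, where it is zero. The release is still built without $\mathcal D_H$ and its representation is still constant, so both MI values vanish. ∎

The updated predictor is $x\mapsto x$, which has zero population loss. The change of sign is the original authors' use of $X^2=1$ in another form.

## 5 Overwriting Along a Parameter Orbit

The step size in (1) matches the curvature of the loss. An attacker who may reparameterize the model can arrange this match at any step size. As in Rosati et al. (2026b), function-preserving preprocessing is not counted as an update.

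Consider the factorized head

$$
Z_{A,M}(x)=AM\phi(x),\qquad A\in\mathbb R^{m\times k},\quad M\in\mathbb R^{k\times d},
$$

on an arbitrary feature map $\phi$. For every invertible $G$, the transformation $(A,M)\mapsto(AG^{-1},GM)$ preserves this function.

Zhao et al. (2022) use this symmetry to accelerate gradient descent and relate their method to Newton's. We choose $G$ to whiten the features. Whitening is a classical preconditioner (LeCun et al., 1998), and Cain (2026) treats it as a canonical choice of gauge.

**Proposition 5.1 (Every orbit reaches the best readout in one step).** Fix any release $(A,M)$, any dataset and any step size $\eta>0$. There is an invertible $G$, computed without the labels, such that one gradient step on the outer matrix, starting from $(AG^{-1},GM)$, attains the loss $\min_W\mathcal L(W,M)$. If $A=0$, the same holds when both matrices are trained.

*Proof.* Put $u_i=M\phi(x_i)$ and $S=\frac1N\sum_iu_iu_i^\top$. Let $\Pi$ be the orthogonal projection onto $\ker S$. Then $S+\Pi$ is positive definite and $S(S+\Pi)^{-1}=I-\Pi$. Also, $\Pi u_i=0$ for every $i$, because $\sum_i\|\Pi u_i\|^2=N\operatorname{tr}(\Pi S\Pi)=0$. Choose the symmetric matrix

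$$
G=\bigl(\eta(S+\Pi)\bigr)^{-1/2}.
$$

Let $A^\star$ minimize $\mathcal L(\cdot,M)$. The normal equations give $A^\star S=\frac1N\sum_iy_iu_i^\top$. At the transformed release, the gradient in the outer matrix is thus

$$
\frac1N\sum_i(Au_i-y_i)(Gu_i)^\top=(A-A^\star)SG.
$$

After the step, the prediction on $x_i$ is

$$
\bigl(AG^{-1}-\eta(A-A^\star)SG\bigr)Gu_i
=Au_i-(A-A^\star)(I-\Pi)u_i
=A^\star u_i.
$$

If $A=0$, the gradient in the inner matrix vanishes, so training it as well does not alter the first step. ∎

Suppose the initial loss exceeds $\epsilon$ and some linear readout of the $u_i$ has loss at most $\epsilon$. Then the fastest point of the orbit has hitting time exactly one. Against an attack family containing this preprocessing and update, no statistic of the release can certify more.

Corollary 3.3 of Rosati et al. (2026b) bounds an invariant certificate by the infimum of the hitting time over an orbit. Proposition 5.1 evaluates that infimum for these heads under squared loss.

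## 6 Discussion

The examples in §3 and §4 test different kinds of information. In the input-free model, the attack restores all the weight–data information that filtering withheld, but the representation never becomes informative about a fresh label. In the two-input model, the attack raises label–representation MI from zero to $\log2$. Its loss is the same for every sample, however, so gradient training on that loss would have zero weight–data MI even without filtering. Either example refutes a universal certificate.

There is little room to shrink either example. Recovery requires a trainable parameter, and a deterministic representation that is informative about fresh labels requires at least two inputs.

Proposition 5.1 concerns update counts. Computing $G$ costs about as much as solving the least-squares problem, so the result gives no comparable saving in total computation. It also does not assert that the features of any particular filtered model support a harmful task.

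## 7 Conclusion

The failure of MI-only certification follows from the identity $a-(a-Y)=Y$: one update can discard the released parameter and install the target. A change of sign gives the two-input example of Rosati et al., and whitening gives the same behavior for factorized linear heads.

### AI use statement

This note was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## References

Cain, J. (2026). Gauge freedom and metric dependence in neural representation spaces. arXiv:2603.06774.

Deeb, A. and Roger, F. (2024). Do unlearning methods remove information from language model weights? arXiv:2410.08827.

LeCun, Y., Bottou, L., Orr, G. B., and Müller, K.-R. (1998). Efficient BackProp. In *Neural Networks: Tricks of the Trade*, LNCS 1524, pages 9–50. Springer.

O'Brien, K., et al. (2025). Deep Ignorance: Filtering pretraining data builds tamper-resistant safeguards into open-weight LLMs. arXiv:2508.06601.

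Qi, X., et al. (2023). Fine-tuning aligned language models compromises safety, even when users do not intend to! arXiv:2310.03693.

Rosati, D., Zeng, X., Huang, H., Dionicio, S., Majumdar, S., Rudzicz, F., and Sajjad, H. (2026a). Limits of convergence-rate control for open-weight safety. arXiv:2602.18868. Earlier use of function-preserving reparameterization as a fine-tuning attack, the idea behind §5.

Rosati, D., Carbo, A., Dadsetan, A., Huang, H., Young, M., Majumdar, S., Rudzicz, F., and Sajjad, H. (2026b). Removing information content does not certify tamper resistance in open-weight models. arXiv:2610.09004.

Zhao, B., Dehmamy, N., Walters, R., and Yu, R. (2022). Symmetry teleportation for accelerated optimization. *NeurIPS*. arXiv:2205.10637.
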